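\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\top}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nn}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{\sffamily\bfseries On Compressed Least Squares and Principal Components Regression: A Proof without Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Compressed Least Squares (CLS) regresses a response on a few random linear combinations of the predictors. Slawski proved that for Johnson--Lindenstrauss projections, its excess risk is governed by the tail of the spectrum of the design, like that of Principal Components Regression (PCR). His proof, and the shorter one available from randomized linear algebra, build an approximation of the design from a pseudoinverse and then control a sketched Gram matrix. We prove the theorem, with the same hypotheses, constant and probability, without either step. The residual is orthogonal to the compressed design. This gives a scalar identity for its leading part, and one use of the Cauchy--Schwarz inequality turns the identity into the bound.
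\end{abstract}

\section{Introduction}

A common way to reduce the dimension of a linear regression is to replace the design $X \in \R^{n \times d}$ by $XR$, where $R$ has few columns. PCR takes the top $r$ right singular vectors of $X$ as the columns of $R$. CLS draws $R$ at random, so that no singular vectors need to be computed \cite{MM, Kaban, THM}. The main theorem of Slawski \cite[Theorem 1]{Slawski} links the two. Under two norm preservation conditions on $R$, the column space of $XR$ approximates $X$ almost as well as the top $r$ principal components do, and a bound on the excess risk of CLS follows. Our purpose is to give a simpler proof of that theorem.

\medskip
\noindent\emph{Contributions and Related Work.}
The proof in \cite{Slawski} adapts an argument of Sarl\'os \cite{Sarlos} based on sketched regression. The shortest earlier route that we know uses instead a structural inequality for low-rank approximation \cite{BMD, HMT, BDM}, which remains the standard tool \cite{EKN, TW}. Both routes bound the residual by the error of a specially constructed competitor. We estimate the residual itself. The resulting proof invokes no auxiliary lemma and involves no inverse, pseudoinverse, rank condition or operator norm.

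The ingredients have precedents. Pairing a null space relation with its own leading part is a device from compressed sensing, and we borrow it from Cand\`es \cite{Candes}. That $R$ annihilates the residual is also the starting point of Nakatsukasa \cite[\S\S3.2--3.3]{Nakatsukasa}, who uses this to insert an oblique projector built from a pseudoinverse. Splitting a projected matrix into head, tail and cross terms is familiar from projection-cost-preserving sketches \cite{CEMMP, Musco}, which need further conditions on the tail. The polarization step is that of \cite{Sarlos, Slawski}. We apply it to the trailing singular vectors, which are also treated one at a time in \cite[Proposition 4.2]{TW}. Our contribution is the direct argument that combines these ideas; we are not aware of an earlier appearance of it.

\medskip
\noindent\emph{Outline.}
The setting and the existing proofs are described in \S\ref{sec:background}. In \S\ref{sec:main} we state the theorem and compare the arguments. Two by-products follow in \S\ref{sec:further}, and \S\ref{sec:conclusion} concludes. Proofs are in the appendix, the main one in Appendix \ref{app:main}.

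\medskip
\noindent\emph{Notation.}
The orthogonal projection onto the column space of $M$ is $P_M$. For matrices or vectors of equal size, $\ip{A}{B} = \tr(A^\T B)$. The associated norms are written $\nn{\cdot}_F$ and $\nn{\cdot}_2$, respectively. We put $d \wedge n = \min\{d,n\}$.

\section{Background}\label{sec:background}

\subsection{General setting}

The model is that of \cite{Slawski}. The design $X$ is fixed and $y = f + \xi$, where $\E[\xi] = 0$ and $\E[\xi\xi^\T] = \sigma^2 I$. Let $w^*$ be the shortest solution of $Xw^* = P_X f$. For $R \in \R^{d \times k}$, least squares on $X_R = XR$ has fitted values $P_{X_R} y$. With $R$ held fixed, its excess risk has the usual decomposition into bias and variance (Appendix \ref{app:bv}):
\begin{equation}\label{eq:bv}
\mc{E}(R) := \frac{1}{n}\,\E\big[\nn{Xw^* - P_{X_R} y}_2^2\big]
= \frac{\nn{(I - P_{X_R}) X w^*}_2^2}{n} + \sigma^2\, \frac{\rank(X_R)}{n}.
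\end{equation}

\subsection{The bias of PCR}

Fix a singular value decomposition $X = \sum_{i=1}^{d \wedge n} \sigma_i u_i v_i^\T$ with $\sigma_1 \ge \dots \ge \sigma_{d \wedge n} \ge 0$, and an integer $1 \le r \le d \wedge n$. Throughout, the indices $j$ and $l$ range over $1 \le j \le r < l \le d \wedge n$. Write
\[
X = \mc{T}_r(X) + \Delta_r, \qquad
\mc{T}_r(X) = \sum_j \sigma_j u_j v_j^\T, \qquad
\Delta_r = \sum_l \sigma_l u_l v_l^\T,
\]
so that $\nn{\Delta_r}_F^2 = \sum_l \sigma_l^2$. Let $V_r = [v_1 \cdots v_r]$, let $\mc{V}_r$ be its column space, and put $\alpha_i^* = \ip{v_i}{w^*}$. PCR is the choice $R = V_r$, for which the bias in \eqref{eq:bv} is
\begin{equation}\label{eq:pcr}
\nn{\Delta_r w^*}_2^2/n = \sum_l \sigma_l^2 (\alpha_l^*)^2/n \le \nn{\alpha^*}_\infty^2 \nn{\Delta_r}_F^2/n.
\end{equation}

\subsection{Existing proofs for CLS}\label{sec:existing}

To obtain a counterpart of \eqref{eq:pcr} for random $R$, one compares $\nn{(I - P_{X_R})X}_F$ with $\nn{\Delta_r}_F$. In \cite{Slawski}, the matrix $P_{X_R}X$ is first truncated to rank $r$ and then compared with an auxiliary projection of $X$. The error of the latter is bounded through $n$ sketched regression problems and their normal equations.

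It is quicker to use the structural inequality
\begin{equation}\label{eq:structural}
\nn{(I - P_{X_R})X}_F^2 \le \nn{\Delta_r}_F^2 + \nn{\Delta_r R\,(V_r^\T R)^{+}}_F^2
\qquad \text{if } \rank(V_r^\T R) = r,
\end{equation}
where $+$ denotes the pseudoinverse. It goes back to \cite{BMD}, appears in this form in \cite[Theorem 9.1]{HMT}, and has a short proof in \cite[Lemma 3.1]{BDM}. Including that proof, this route has five steps.
\begin{itemize}
\item[(i)] Check that $V_r^\T R$ has rank $r$, so that its pseudoinverse is a right inverse.
\item[(ii)] Form the competitor $X_R (V_r^\T R)^{+} V_r^\T$ and compute its difference from $X$. Optimality of $P_{X_R}X$ and Pythagoras' theorem then give \eqref{eq:structural}.
\item[(iii)] Write $(V_r^\T R)^{+} = R^\T V_r G^{-1}$ with $G = V_r^\T R R^\T V_r$.
\item[(iv)] Bound the operator norm of $G^{-1}$ and extract it from the Frobenius norm.
\item[(v)] Bound the remaining factor $\nn{\Delta_r R R^\T V_r}_F$ by polarization.
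\end{itemize}
We take this route as the benchmark. Inequality \eqref{eq:structural} is not used below.

\section{Simplified Analysis (of CLS)}\label{sec:main}

\subsection{Assumptions on the random projections}

The following two notions are those of \cite{Slawski}. In both, $R$ is a random $d \times k$ matrix and $\varepsilon, \delta \in (0,1)$.

\begin{defn}
We call $R$ an $(m, \varepsilon, \delta)$-Johnson--Lindenstrauss transform (JLT) if, for any $m$ fixed points of $\R^d$, with probability at least $1 - \delta$ all of these points $z$ satisfy
\[
(1 - \varepsilon)\nn{z}_2^2 \le \nn{R^\T z}_2^2 \le (1 + \varepsilon)\nn{z}_2^2 .
\]
\end{defn}

\noindent The same then holds for fewer than $m$ points, since arbitrary points can be added.

\begin{defn}
We call $R$ an $(s, \varepsilon, \delta)$-restricted isometry if, for any fixed $s$-dimensional subspace of $\R^d$, with probability at least $1 - \delta$ all of its elements $z$ satisfy
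\[
(1 - \varepsilon)\nn{z}_2 \le \nn{R^\T z}_2 \le (1 + \varepsilon)\nn{z}_2 .
\]
\end{defn}

\subsection{Main result}

\begin{theo}[Slawski \cite{Slawski}]\label{theo:main}
Let $1 \le r \le d \wedge n$, and assume that $R$ is
\begin{itemize}
\item[\textup{\textbf{(C1)}}] a $(2nr, \varepsilon_1/\sqrt{r}, \delta_1)$-JLT, and
\item[\textup{\textbf{(C2)}}] an $(r, \varepsilon_2, \delta_2)$-restricted isometry.
\end{itemize}
Then the event
\begin{equation}\label{eq:main}
\nn{(I - P_{X_R}) X}_F^2 \le \left(1 + \frac{\varepsilon_1^2}{(1 - \varepsilon_2)^4}\right) \nn{\Delta_r}_F^2
\end{equation}
has probability at least $1 - \delta_1 - \delta_2$. Whenever it occurs,
\begin{equation}\label{eq:risk}
\mc{E}(R) \le \left(1 + \frac{\varepsilon_1^2}{(1 - \varepsilon_2)^4}\right) \nn{w^*}_2^2\, \frac{\nn{\Delta_r}_F^2}{n} + \sigma^2\, \frac{k}{n}.
\end{equation}
\end{theo}

The idea of our proof is as follows. A projection cannot enlarge the tail $\Delta_r$, so only the leading part of the residual,
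\[
H = (I - P_{X_R})\,\mc{T}_r(X),
\]
needs attention. Its columns are orthogonal to those of $XR$, which gives
\[
\nn{HR}_F^2 = -\ip{HR}{\Delta_r R}.
\]
The left side is quadratic in $H$, and \textbf{(C2)} bounds it below by $(1 - \varepsilon_2)^2 \nn{H}_F^2$. The right side is linear in $H$, and \textbf{(C1)} bounds it above by $\varepsilon_1 \nn{H}_F \nn{\Delta_r}_F$. Hence
\begin{equation}\label{eq:head}
\nn{H}_F \le \eta\, \nn{\Delta_r}_F, \qquad \eta := \frac{\varepsilon_1}{(1 - \varepsilon_2)^2},
\end{equation}
and $1 + \eta^2$ is the constant in \eqref{eq:main}.

\subsection{Comparison of the proofs}

Our proof shares polarization and Pythagoras' theorem with the benchmark of \S\ref{sec:existing}. Everything else in steps (i)--(iv) is replaced by the identity above and the Cauchy--Schwarz inequality. There is no competitor to find, because $H$ is part of the quantity being estimated. There is no Gram matrix to analyze, because \textbf{(C2)} is applied as it stands to the rows of $H$. The polarization step is also slightly lighter than in \cite{Slawski}: it involves only orthonormal vectors, so no rows of $\Delta_r$ have to be normalized and vanishing rows need no separate treatment.

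\section{Further topics}\label{sec:further}

Nothing in this section is needed for Theorem \ref{theo:main}.

\subsection{Comparison with the exact bias of PCR}

The bounds \eqref{eq:pcr} and \eqref{eq:risk} involve $\nn{\alpha^*}_\infty^2$ and $\nn{w^*}_2^2$, respectively. As noted in \cite{Slawski}, these can differ by a factor $d \wedge n$. Using \eqref{eq:head} directly reduces the loss to order $r$ for bounded $\eta$.

\begin{prop}\label{prop:exact}
Under \textup{\textbf{(C1)}} and \textup{\textbf{(C2)}}, with probability at least $1 - \delta_1 - \delta_2$,
\begin{align*}
\mc{E}(R) &\le \frac{1}{n}\Big(\nn{\Delta_r w^*}_2 + \eta\, \nn{V_r^\T w^*}_2 \nn{\Delta_r}_F\Big)^2 + \sigma^2\, \frac{k}{n}\\
&\le (1 + \eta\sqrt{r})^2\, \nn{\alpha^*}_\infty^2\, \frac{\nn{\Delta_r}_F^2}{n} + \sigma^2\, \frac{k}{n}.
\end{align*}
\end{prop}

\subsection{The constant}

The proof of Theorem \ref{theo:main} uses only two properties of the realized $R$:
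\begin{equation}\label{eq:two}
|\ip{R^\T v_j}{R^\T v_l}| \le \frac{\varepsilon_1}{\sqrt{r}} \;\text{ for all } j, l,
\qquad
\nn{R^\T v}_2 \ge (1 - \varepsilon_2)\nn{v}_2 \;\text{ for all } v \in \mc{V}_r.
\end{equation}
It extracts the best constant that these allow.

\begin{prop}\label{prop:sharp}
For every $r \ge 1$ and $\varepsilon_1, \varepsilon_2 \in (0,1)$, there are pairs $(X, R)$ satisfying \eqref{eq:two} for which $\nn{(I - P_{X_R})X}_F^2 / \nn{\Delta_r}_F^2$ is arbitrarily close to $1 + \eta^2$.
\end{prop}

\noindent This is a statement about \eqref{eq:two}. We do not claim optimality under the distributional conditions \textbf{(C1)} and \textbf{(C2)}.

\section{Conclusion}\label{sec:conclusion}

The link between CLS and PCR can be proved without exhibiting a good approximation of $X$ in the column space of $XR$. It suffices that the residual is orthogonal to that space. The two hypotheses of the theorem then bound the two sides of a single identity.

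\appendix

\section{Proof of the decomposition \eqref{eq:bv}}\label{app:bv}

The column space of $X_R$ lies in that of $X$, so $P_{X_R} f = P_{X_R} P_X f = P_{X_R} X w^*$. Hence
\[
Xw^* - P_{X_R} y = (I - P_{X_R}) X w^* - P_{X_R}\xi .
\]
The two terms on the right are orthogonal, and $\E[\nn{P_{X_R}\xi}_2^2] = \sigma^2 \tr(P_{X_R}) = \sigma^2 \rank(X_R)$. \qed

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

Apply \textbf{(C1)} to the at most $2nr$ fixed points $v_j \pm v_l$, where $j \le r < l$, and \textbf{(C2)} to $\mc{V}_r$. Both conclusions hold with probability at least $1 - \delta_1 - \delta_2$; fix such an $R$. Since $\nn{v_j \pm v_l}_2^2 = 2$,
\begin{equation}\label{eq:polar}
|\ip{R^\T v_j}{R^\T v_l}| = \tfrac{1}{4}\,\Big| \nn{R^\T (v_j + v_l)}_2^2 - \nn{R^\T (v_j - v_l)}_2^2 \Big| \le \frac{\varepsilon_1}{\sqrt{r}}.
\end{equation}
Let $Q = I - P_{X_R}$ and $H = Q\,\mc{T}_r(X)$. The rows of $H$ lie in $\mc{V}_r$, and $QXR = 0$ says that $HR = -Q\Delta_r R$. Therefore
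\begin{align*}
(1 - \varepsilon_2)^2 \nn{H}_F^2
&\le \nn{HR}_F^2
&& \text{by \textbf{(C2)}, row by row,}\\
&= -\ip{HR}{\Delta_r R}
&& \text{as $HR = -Q\Delta_r R$ and $Q^\T H = H$,}\\
&= -\sum_{j,l} (u_l^\T H v_j)\; \sigma_l \ip{R^\T v_j}{R^\T v_l}
&& \text{as $\textstyle H = \sum_j H v_j v_j^\T$, $\textstyle \Delta_r = \sum_l \sigma_l u_l v_l^\T$,}\\
&\le \nn{H}_F \cdot \varepsilon_1 \nn{\Delta_r}_F
&& \text{by Cauchy--Schwarz and \eqref{eq:polar}.}
\end{align*}
The last line uses $\sum_{j,l} (u_l^\T H v_j)^2 \le \nn{H}_F^2$, which holds because the matrices $u_l v_j^\T$ are orthonormal, and $\sum_{j,l} \sigma_l^2 \varepsilon_1^2 / r = \varepsilon_1^2 \nn{\Delta_r}_F^2$. Thus $\nn{H}_F \le \varepsilon_1 (1 - \varepsilon_2)^{-2} \nn{\Delta_r}_F$, which is \eqref{eq:head}.

Finally, $QX = H + Q\Delta_r$, and the rows of $Q\Delta_r$ are orthogonal to $\mc{V}_r$. Hence
\[
\nn{QX}_F^2 = \nn{H}_F^2 + \nn{Q\Delta_r}_F^2 \le \left(\frac{\varepsilon_1^2}{(1 - \varepsilon_2)^4} + 1\right) \nn{\Delta_r}_F^2 .
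\]
This is \eqref{eq:main}. For any $R$ satisfying \eqref{eq:main}, inserting $\nn{QXw^*}_2 \le \nn{QX}_F \nn{w^*}_2$ and $\rank(X_R) \le k$ into \eqref{eq:bv} gives \eqref{eq:risk}. \qed

\section{Proof of Proposition \ref{prop:exact}}

By Appendix \ref{app:main}, inequality \eqref{eq:head} holds with the stated probability. Since $H = H V_r V_r^\T$,
\[
\nn{QXw^*}_2 \le \nn{Q\Delta_r w^*}_2 + \nn{H V_r V_r^\T w^*}_2
\le \nn{\Delta_r w^*}_2 + \eta\, \nn{\Delta_r}_F \nn{V_r^\T w^*}_2 .
\]
Together with \eqref{eq:bv}, this gives the first inequality. The second follows from \eqref{eq:pcr} and $\nn{V_r^\T w^*}_2 \le \sqrt{r}\, \nn{\alpha^*}_\infty$. \qed

\section{Proof of Proposition \ref{prop:sharp}}

Take $n = d = r + 1$ and $k = r$, and let $b \in \R^r$ have all entries equal to $\eta/\sqrt{r}$. For $s > 1$, put
\[
X = \operatorname{diag}(s, \dots, s, 1), \qquad R^\T = (1 - \varepsilon_2)\,[\, I_r \;\; b \,],
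\]
and use the coordinate vectors as singular vectors of $X$. Both parts of \eqref{eq:two} hold with equality, and $\nn{\Delta_r}_F = 1$. The matrix $XR$ has rank $r$, and $q = (-b^\T/s,\, 1)^\T$ is orthogonal to its columns. Hence $I - P_{X_R} = qq^\T/\nn{q}_2^2$, and
\[
\nn{(I - P_{X_R})X}_F^2 = \frac{\nn{X^\T q}_2^2}{\nn{q}_2^2} = \frac{1 + \eta^2}{1 + \eta^2/s^2},
\]
which tends to $1 + \eta^2$ as $s \to \infty$. \qed

\end{document}
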